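# Stationarity of Varying-Coefficient Functional Autoregressions Driven by a Maximum or a Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a varying-coefficient functional linear model is used for forecasting, its coefficients depend on a summary of the last curve, such as its maximum. The resulting recursion need be neither a contraction nor an irreducible Markov chain. We prove that the first-order recursion in a separable Banach space has a unique stationary law, approached at a geometric rate, with no continuity assumption on the coefficients. We assume a drift condition, operators that are contractions up to compact terms, and a noise with smooth independent scores, for instance a Gaussian noise with full support. The summary must be non-degenerate and built from convex or $C^{1,\gamma}$ Lipschitz functionals. We verify this for maxima, minima and, under contraction and an exponential moment, for $L^q$ norms with $q\ge2$. The stationary process is a geometrically approximable Bernoulli shift, although it may fail to be strongly mixing. Uniqueness can fail if the summary is only $C^1$. Under moment conditions, ridge-type estimators computed from one trajectory satisfy the oracle inequality known for independent data.

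**Short title:** Self-Exciting Functional Autoregression

**Keywords:** Asymptotic Coupling, Bernoulli Shift, Functional Time Series, Threshold Model, Varying Coefficients.

## 1 Introduction

Functional linear models are a standard tool for forecasting series of curves (Bosq, 2000). Cardot and Sarda (2008) let their coefficients depend on a real covariate,

$$Y=a_0(Z)+\int_T\alpha(Z,t)X(t)\,dt+\text{error},\tag{1}$$

and proved that two local estimators are consistent under independent sampling. Wu *et al.* (2010) treated sparse designs.

In the application of Cardot and Sarda, $X$ is yesterday's ozone curve, $Y$ is today's ozone peak, and $Z$ is the *maximum* of yesterday's NO curve. Such data form a single trajectory, in which a nonlinear summary of the curves selects the coefficients that generate the next curves. We ask whether this feedback has a stationary regime, whether it has only one, and how fast it forgets its past.

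Let $X_n$ collect the curves of day $n$. It takes values in a separable Banach space $B$, for example $C(T)^p$ with $T$ a compact interval. We study the model

$$X_n=a(Z_{n-1})+A(Z_{n-1})X_{n-1}+\sigma(Z_{n-1})\,\varepsilon_n,\qquad Z_n=g(X_n)\in\mathbb R^d.\tag{2}$$

Here $a(z)\in B$, $A(z)$ is a bounded operator and $\sigma(z)>0$. Each $\varepsilon_n$ is a copy of a random element $\varepsilon$ and is independent of the past. We call $g$ the *index*. With integral operators and a centred noise, linear functionals of $X_{n+1}$ follow a model of the form (1). Several known models are related to (2).

- Constant coefficients give the linear autoregression of Bosq (2000).
- If $Z_n$ is replaced by an exogenous sequence, we get the processes of Guillas (2002) and Cugliari (2013), which are explicit random series.
- If $B$ has finite dimension, we get threshold and functional-coefficient autoregressions (Tong, 1990; Chen and Tsay, 1993). A positive continuous noise density and a drift condition then give geometric ergodicity for any Borel index (Meyn and Tweedie, 1993).
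- Step-function coefficients give a functional threshold autoregression. Li *et al.* (2024) study such models and give sufficient conditions for their stationarity and ergodicity.

The two usual methods do not cover (2). Contraction arguments (Wu and Shao, 2004) fail because nearby curves can select very different coefficients. Irreducibility can also fail. For a Gaussian noise in infinite dimension, two transition laws are mutually singular when their scales differ, or when their means differ by a vector outside the Cameron–Martin space. Suzuki and Terada (2026) obtain exponential $\beta$-mixing for a class of nonlinear functional autoregressions, but we shall see that simple instances of (2) are not even strongly mixing.

Our method builds on asymptotic coupling (Kuksin and Shirikyan, 2001; Hairer *et al.*, 2011), which perturbs finitely many noise coordinates to draw two trajectories together. When the coefficients are only measurable, closeness is not enough: the two values of the nonlinear index must be *exactly equal* at every step. We construct a transport of the noise that achieves this. We also show that some regularity of $g$ is necessary, in contrast with the finite-dimensional case.

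We write
$$m(x)=a(g(x))+A(g(x))x,\qquad s(x)=\sigma(g(x)),\qquad P\varphi(x)=\mathbb E\,\varphi(m(x)+s(x)\varepsilon),$$
and $\mathbb P_x,\mathbb E_x$ refer to the chain started at $x$. Section 2 contains the main theorem and Section 3 two counterexamples. Section 4 deals with estimation and Section 5 with open questions. All proofs are in the Appendix.

## 2 Stationarity of the model

### 2.1 Assumptions

**(H.1)** There are vectors $e_1,e_2,\dots$ with dense span in $B$, and independent real variables $\xi_1,\xi_2,\dots$ with positive $C^1$ densities $f_j$ satisfying $\int|f_j'|<\infty$, such that for every $k$ the remainder $w_k=\varepsilon-\sum_{j\le k}\xi_je_j$ is independent of $(\xi_1,\dots,\xi_k)$.

Every Gaussian law with full support satisfies (H.1), by its expansion in an orthonormal basis of the Cameron–Martin space (Bogachev, 1998).

**(H.2)** The maps $a$, $\sigma$ and $(z,x)\mapsto A(z)x$ are Borel, $0<\sigma_-\le\sigma(z)\le\sigma_+<\infty$, and $\sup_z\|A(z)\|<\infty$. For some $r\in(0,1)$, each $A(z)$ is the sum of a compact operator and an operator of norm at most $r$.

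**(H.3)** For some $\gamma\in(0,1]$, each component of $g$ is a finite linear combination of Lipschitz functions, each of which is either convex or has a $\gamma$-Hölder Fréchet derivative.

Fix an integer $k_0$. If $u\mapsto g(x+\sum_{j\le k_0}u_je_j)$ is differentiable at $0$, with $d\times k_0$ Jacobian $J(x)$, put
$$\zeta(x)=\min\Big(1,\ \min_{|v|=1}|J(x)^\top v|\Big).$$
Otherwise put $\zeta(x)=0$.

**Condition 1.** There are $k_0\ge1$, $\lambda\in(0,1)$, $b\ge1$, $\omega_0\in(0,1]$ and a Borel function $V:B\to[1,\infty)$ with bounded sublevel sets such that

$$PV\le\lambda V+b,\qquad P(\zeta^{-\omega_0})\le b\,\frac{V}{PV}.\tag{3}$$

The first inequality is the usual drift condition. The second is a non-degeneracy condition of Malliavin type, which says that the noise can move the index. If $P(\zeta^{-\omega_0})$ is bounded, it follows from the first after enlarging $b$.

### 2.2 Existence, uniqueness and dependence properties

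**Theorem 2.1** *Assume (H.1)–(H.3) and Condition 1. There are $C<\infty$ and $\rho<1$ such that the following hold.*

*(i) Model (2) has exactly one stationary law $\pi$. Moreover $\int V\,d\pi<\infty$, and under $\pi$ the index has a Lebesgue density.*

*(ii) If $\varphi(z,x)$ is Borel, bounded by $1$ and $1$-Lipschitz in $x$, then for all $x$ and $n$,*
$$\Big|\mathbb E_x\varphi(Z_n,X_n)-\int\varphi(g(y),y)\,\pi(dy)\Big|\le C\,V(x)^{1/2}\rho^n .$$

*(iii) There are an i.i.d. sequence $(U_n)_{n\in\mathbb Z}$ and measurable maps $F,F_1,F_2,\dots$ such that $X_n=F(U_n,U_{n-1},\dots)$ is a stationary solution of (2), and $X_n^{[j]}=F_j(U_n,\dots,U_{n-j+1})$ satisfies*
$$\mathbb P\big(g(X_n^{[j]})\ne Z_n\big)+\mathbb E\min\big(1,\|X_n^{[j]}-X_n\|\big)\le C\rho^j.\tag{4}$$

*(iv) The stationary sequence $(Z_n)$ is geometrically $\beta$-mixing. If $\|x\|^{q'}/V(x)$ is bounded for some $q'>q\ge1$, then $(X_n)$ is $L^q$-$m$-approximable in the sense of Hörmann and Kokoszka (2010), at a geometric rate.*

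No regularity in $z$ is required in (ii), so $Z_n$ converges in total variation. Part (iv) makes the theory of $L^q$-$m$-approximable curves available for (2). The variables $U_n$ are not the errors $\varepsilon_n$. A representation in the original errors can fail even for scalar discontinuous autoregressions (Doukhan and Truquet, 2026).

### 2.3 Maxima, minima and norms

Call $g$ *elementary* if $B=C(T)^p$, $d\le p$, and each $g_i$ is the maximum, the minimum, the mean, the value at a fixed time, or the supremum norm of the $i$-th curve. All the candidate covariates of Cardot and Sarda (2008) have this form.

**Corollary 2.2** *Assume (H.1).*

*(a) For an elementary index, the conclusions of Theorem 2.1 hold under (H.2) and the first inequality of Condition 1 alone.*

*(b) Assume (H.2) with its last sentence replaced by*
$$\sup_z\|a(z)\|<\infty,\qquad \sup_{z_1,\dots,z_N}\|A(z_1)\cdots A(z_N)\|<1\ \text{ for some }N.\tag{5}$$
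*If $\mathbb E\|\varepsilon\|^c<\infty$ for some $c>0$, the conclusions hold for every elementary index. If $\mathbb Ee^{c\|\varepsilon\|}<\infty$ for some $c>0$, they hold with an exponentially growing $V$, both for elementary indices and for $g(x)=\|x\|_{L^q}$, $2\le q<\infty$, on $C(T)$ or $L^q(T)$.*

For constant coefficients, (5) is the classical condition of Bosq (2000).

## 3 Some comments on the scope of the theorem

### 3.1 The curves need not be mixing

The following example adapts an idea of Andrews (1984). It satisfies the assumptions of Corollary 2.2(b).

**Proposition 3.1** *Let $\varepsilon$ be centred Gaussian with full support in $C(T)$, and let $v\in C(T)$ lie outside its Cameron–Martin space. The stationary solution of*
$$X_n=\tfrac13X_{n-1}+v\,\mathbf 1\{\max X_{n-1}>0\}+\varepsilon_n$$
*is not strongly mixing.*

### 3.2 A continuously differentiable index is not enough

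Assumption (H.3) allows any Hölder exponent $\gamma>0$. Hölder continuity of the derivative cannot be weakened to uniform continuity.

**Theorem 3.2** *There is a model (2) on a separable Hilbert space, with $d=1$ and $\sigma\equiv1$, that has at least two stationary laws and the following properties.*

- *The noise is Gaussian with full support.*
- *The map $a$ is bounded and continuous, and $A$ is a constant compact operator with $\|A\|\le1/2$.*
- *The index has a bounded, uniformly continuous derivative, and $\zeta\ge1/2$ everywhere.*

*In particular, (H.1), (H.2) and Condition 1 hold.*

## 4 Forecasting from a single trajectory

Let $(X_i)$ be the stationary solution and suppose that we also observe $Y_i=\mu(X_i)+\epsilon_i$ for $i\le n$. We assume that, for some filtration $(\mathcal G_i)$, $X_i$ is $\mathcal G_{i-1}$-measurable, $\epsilon_i$ is $\mathcal G_i$-measurable, and
$$\mathbb E(\epsilon_i\mid\mathcal G_{i-1})=0,\qquad\mathbb E(\epsilon_i^2\mid\mathcal G_{i-1})\le\sigma_Y^2.$$
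When $\mathbb E\|\varepsilon\|^2<\infty$, this covers every Lipschitz functional of $X_{i+1}$, such as tomorrow's ozone peak.

Let $\mathcal H$ be a separable Hilbert space and put $\Phi(x)=L(g(x))(1,x)$. The linear maps $L(z):\mathbb R\times B\to\mathcal H$ depend measurably on $z$ and have norm at most a fixed $C_0$. Given a Borel weight $K:\mathbb R^d\to[0,1]$ and $\ell>0$, define

$$\widehat\theta=\arg\min_{\theta\in\mathcal H}\ \frac1n\sum_{i=1}^nK(Z_i)\big(Y_i-\langle\theta,\Phi(X_i)\rangle\big)^2+\ell\|\theta\|^2.\tag{6}$$

This includes kernel-weighted and tensor product estimators with a Hilbert norm penalty. Put $\Sigma=\mathbb E\,K(Z_1)\Phi(X_1)\otimes\Phi(X_1)$ and
$$\mathcal R_\ell(\theta)=\int K(g(x))\big(\mu(x)-\langle\theta,\Phi(x)\rangle\big)^2\pi(dx)+\ell\|\theta\|^2 .$$

**Theorem 4.1** *Assume the hypotheses of Theorem 2.1, with $\|x\|^q/V(x)$ bounded for every $q>0$. Let $n^{-1+c}\le\ell\le1$ for a fixed $c>0$. The objects $\mathcal H$, $L$ and $K$ may depend on $n$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that*
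$$\mathbb E\big[\mathcal R_\ell(\widehat\theta)\mathbf 1_{\Omega_n}\big]\le10\inf_\theta\mathcal R_\ell(\theta)+\frac{16\sigma_Y^2}{n}\operatorname{tr}\big(\Sigma(\Sigma+\ell)^{-1}\big).$$

This is the form of the bound for independent data (Caponnetto and De Vito, 2007; Hsu *et al.*, 2014). It contains no logarithmic factor and no mixing time.

We now return to the criterion of Cardot and Sarda. Let $B$ be continuously embedded in a separable Hilbert space $H$, and put $\|\alpha\|_z^2=\operatorname{Var}(\langle\alpha,X_1\rangle\mid Z_1=z)$.

**Corollary 4.2** *Under the assumptions of Theorem 4.1, let $\mu(x)=a_0(g(x))+\langle\alpha_{g(x)},x\rangle$, where $z\mapsto(a_0(z),\alpha_z)\in\mathbb R\times H$ is Hölder of order $\beta\in(0,1]$. Let $(\widehat a_z,\widehat\alpha_z)$ solve (6) with*
$$\Phi(x)=(1,x),\qquad K=\mathbf 1\{|\cdot-z|\le h\},\qquad h=n^{-1/(4\beta+d)},\qquad\ell=h^{2\beta+d}.$$
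*Then $\|\widehat\alpha_z-\alpha_z\|_z\to0$ in probability, for almost every $z$ under the law of $Z_1$.*

No smoothness of the density of $Z_1$ or of the conditional moments of $X_1$ is assumed.

## 5 Concluding remarks

For coefficients driven by a maximum, the drift criterion of scalar threshold models remains valid for curves under (H.1) and (H.2). Mixing of the curves has to be replaced by the approximation (4), and the regularity of the index now matters.

We have treated one lag only, and our constants are not explicit. We do not know the exact modulus of continuity of the derivative of $g$ that separates Theorems 2.1 and 3.2. Other indices, such as the range of a curve, satisfy (H.3) but need their own verification of (3).

## Appendix: proofs

### Notation and preliminary results

Put $E_k=\operatorname{span}(e_1,\dots,e_k)$ and $u\cdot e=\sum_ju_je_j$. Let $f^{(k)}$ be the density of $(\xi_1,\dots,\xi_k)$, and set $f=f^{(k_0)}$ and $\nu=\gamma\omega_0/12$. Lebesgue measure is written $|S|$. Condition 1 gives

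$$P^nV\le\lambda^nV+\frac b{1-\lambda},\qquad P(\zeta^{-\omega_0})\le bV.\tag{7}$$

Hence $\|X_n\|$ is bounded in probability, uniformly in $n$ and in starting points from a sublevel set of $V$. Since $m(x)=X_1-s(x)\varepsilon_1$ under $\mathbb P_x$, the map $m$ is bounded on every such set.

The first lemma restores the value of the index after a perturbation $h$ in an arbitrary direction. It uses only the first $k_0$ scores. Conditioning on the remaining coordinates follows the stratification method of Davydov *et al.* (1998).

**Lemma A.1** *There are $\delta_0\in(0,1)$ and $C$ with the following property. Let $0<\delta\le\delta_0$, $y\in B$, $\|h\|\le\delta$ and $\sigma\in[\sigma_-,\sigma_+]$. Write $x_u=y+\sigma u\cdot e$ for $u\in\mathbb R^{k_0}$. There are maps $\tau:\mathbb R^{k_0}\to\mathbb R^{k_0}$ and $p_1:\mathbb R^{k_0}\to[0,1]$, jointly Borel in $u$ and the parameters, such that:*

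*(i) the image of $p_1f\,du$ under $\tau$ is at most $f\,du$;*

*(ii) if $p_1(u)>0$, then $g(x_{\tau(u)}+h)=g(x_u)$ and $|\tau(u)-u|\le\min(1,C\delta/\zeta(x_u))$;*

*(iii) $\int(1-p_1)f\le C\delta^\nu\int\zeta(x_u)^{-\omega_0}f(u)\,du$;*

*(iv) $\int\mathbf 1\{g(x_u)\in S\}p_1f\,du\le C(\delta)|S|$ for Borel $S\subset\mathbb R^d$, with $C(\delta)$ independent of $y,h,\sigma$.*

*Proof.* Put $G_0(u)=g(x_u)$ and $G_1(u)=g(x_u+h)$. Partition $\mathbb R^{k_0}$ into grid cubes of side $\delta^{1/2}$, and let $I(u)$ be the cube containing $u$. We take $\delta_0$ small enough throughout.

*Oscillation of the gradients.* Let $\psi$ be one of the convex functions in (H.3), and let $l=\delta^{1/4}$. Define
$$D_j^\pm(u)=\pm\big(\psi(x_u\pm\sigma le_j)-\psi(x_u)\big)/l .$$
For $v\in I(u)$, the points $x_v$ and $x_v+h$ are within $C\delta^{1/2}$ of $x_u$. A derivative of a convex function lies between its backward and forward difference quotients. Therefore, on $I(u)$, the $j$-th partial derivatives of $v\mapsto\psi(x_v)$ and $v\mapsto\psi(x_v+h)$ lie in
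$$[D_j^-(u)-Cl,\ D_j^+(u)+Cl]$$
wherever they exist. The function $D_j^+$ is bounded, and $D_j^-$ is its translate by $l$ in the $j$-th coordinate. Hence
$$\int(D_j^+-D_j^-)f\le Cl\int|f_j'|.$$
If instead $\psi$ has a Hölder derivative, these partial derivatives differ from one another by at most $C\delta^{\gamma/2}$.

Summing over the functions $\psi$, we obtain $O(u)\ge0$ with $\int Of\le C\delta^{\gamma/4}$ and
$$\|\nabla G_i(v)-\nabla G_0(v')\|\le O(u),\qquad i=0,1,\quad v,v'\in I(u).\tag{8}$$
This holds wherever all the functions involved are differentiable, which is almost everywhere by Rademacher's theorem.

*Regular points.* Put $t=\delta^{\gamma/12}$. Let $\mathcal U$ be the set of differentiability points $u$ such that
$$\zeta(x_u)\ge t,\qquad O(u)\le t^2,\qquad\operatorname{dist}(u,\partial I(u))\ge\delta^{3/4}.$$
The upper and lower Riemann sums of $f_j$ with mesh $\delta^{1/2}$ differ from $1$ by at most $\delta^{1/2}\int|f_j'|$. Consequently
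$$\sum_I|I|\inf_If\ge1-C\delta^{1/2},\qquad\sum_I|I|\sup_If\le C,\tag{9}$$
and the third requirement fails on a set of $f$-measure at most $C\delta^{1/4}$. Markov's inequality gives
$$\int_{\mathcal U^c}f\le t^{\omega_0}\int\zeta(x_u)^{-\omega_0}f(u)\,du+Ct.\tag{10}$$

*The transport.* Let $u\in\mathcal U$ and $I=I(u)$, and let $M_I$ be the average of $\nabla G_0$ over $I$. By (8), $\|\nabla G_i-M_I\|\le t^2$ almost everywhere on $I$, and $\|\nabla G_0(u)-M_I\|\le t^2$. So $M_I$ has rank $d$, and its pseudo-inverse satisfies
$$\|M_I^+\|\le\frac2{\sigma_-\zeta(x_u)}\le\frac2{\sigma_-t}.$$
On $I$ define $\Psi_i(v)=v+M_I^+(G_i(v)-M_Iv)$. Then $M_I\Psi_i=G_i$, and $\Psi_i-\mathrm{id}$ has Lipschitz constant at most $t'=2t/\sigma_-\le1/2$. Moreover
$$\sup_I|\Psi_1-\Psi_0|\le\varrho:=C\delta/\zeta(x_u)<\delta^{3/4}/2.$$
Thus $v\mapsto v-\Psi_1(v)+\Psi_0(u)$ is a contraction of the closed ball of centre $u$ and radius $2\varrho$, and this ball lies in $I$. Let $\tau(u)$ be its fixed point. It is a limit of iterates, hence Borel in all the variables. We have $\Psi_1(\tau(u))=\Psi_0(u)$, and applying $M_I$ gives $G_1(\tau(u))=G_0(u)$. Off $\mathcal U$ put $\tau(u)=u$.

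For $u,u'\in\mathcal U\cap I$ we have $(1+t')|\tau(u)-\tau(u')|\ge(1-t')|u-u'|$. Since $\tau$ preserves each cube, it maps Lebesgue measure on $\mathcal U$ to at most $c_t^{-1}$ times Lebesgue measure, where
$$c_t=\Big(\frac{1-t'}{1+t'}\Big)^{k_0}\ge1-Ct.$$
Put
$$p_1(u)=c_t\,\mathbf 1_{\mathcal U}(u)\,\frac{\inf_{I(u)}f}{f(u)}.$$
Then (i) and (ii) hold, and (iii) follows from (9), (10) and $\zeta\le1$.

Finally, let $I$ meet $\mathcal U$. The map $\Psi_0$ has a $2$-Lipschitz inverse. It sends $\{v\in I:G_0(v)\in S\}$ into the intersection of $M_I^{-1}(S)$ with a ball of bounded radius. This intersection has measure at most $C\|M_I^+\|^d|S|$. Summing over the cubes with (9) gives (iv). ∎

For $l,k\ge1$ and $\eta>0$, let $\mathcal Z(l,k,\eta)$ be the set of $z$ such that $\operatorname{dist}(a(z),E_k)\le\eta$ and
$$\operatorname{dist}(A(z)v,E_k)\le(r+\eta)\|v\|\quad(v\in B),\qquad\operatorname{dist}(A(z)v,E_k)\le\eta\|v\|\quad(v\in E_l).$$
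These sets are Borel by separability. They increase to $\mathbb R^d$ as $k\to\infty$, by (H.2) and because $\operatorname{dist}(\cdot,E_k)\to0$ uniformly on compact sets.

**Lemma A.2** *Let $R<\infty$ and $\eta>0$.*

*(i) For $n,l\ge1$, $\ \sup_{V(x)\le R}\mathbb P_x(Z_n\notin\mathcal Z(l,k,\eta))\to0$ as $k\to\infty$.*

*(ii) There are $n$ and $k$ such that $\sup_{V(x)\le R}\mathbb P_x(\operatorname{dist}(m(X_n),E_k)>\eta)\le\eta$.*

*Proof.* Apply Lemma A.1 with $h=0$, conditionally on $w_{k_0}$. With (7), this gives
$$\mathbb P_x(Z_1\in S)\le CV(x)\delta^\nu+C(\delta)|S|,\qquad0<\delta\le\delta_0.\tag{11}$$
Since $Z_1$ is uniformly bounded in probability, (i) follows for $n=1$. The Markov property and (7) extend it to every $n$.

For (ii), call a random vector $Y$ *$\varrho$-flat* if, for every $\varrho'>\varrho$,
$$\lim_{k\to\infty}\sup_{V(x)\le R}\mathbb P_x(\operatorname{dist}(Y,E_k)>\varrho')=0.$$
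The vector $m(X_0)$ is $R_1$-flat, where $R_1=\sup_{V\le R}\|m\|$. If $m(X_{n-1})$ is $\varrho$-flat, so is $X_n$, because $\operatorname{dist}(\varepsilon,E_k)\to0$.

Now split $X_n$ into a nearest point of $E_l$ and a remainder. On the event $Z_n\in\mathcal Z(l,k,\eta')$ we get
$$\operatorname{dist}(m(X_n),E_k)\le\eta'+(r+\eta')\operatorname{dist}(X_n,E_l)+2\eta'\|X_n\|.$$
Take $l$ large, $\eta'$ small and then $k$ large. Part (i) shows that $m(X_n)$ is $r\varrho$-flat. By induction, $m(X_n)$ is $r^nR_1$-flat, which proves (ii). ∎

### A family of couplings

Fix $k\ge k_0$ and $x,x'\in B$. Write $m,\sigma,m',\sigma'$ for $m(x),s(x),m(x'),s(x')$. Draw $(w,\xi)$ with the law of $(w_k,(\xi_1,\dots,\xi_k))$, and put
$$X=m+\sigma(w+\xi\cdot e),\qquad D=m'-m+(\sigma'-\sigma)w.$$
Let $v\in\mathbb R^k$ be the minimizer of $\|D-v\cdot e\|$ with least Euclidean norm. It is a Borel function of $D$, and $|v|\le C_k\|D\|$. Put $h=D-v\cdot e$ and $\delta=\|h\|=\operatorname{dist}(D,E_k)$.

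Apply Lemma A.1 to the first $k_0$ coordinates of $\xi$, conditionally on $w$ and the other coordinates. If $\delta=0$, take $\tau=\mathrm{id}$ and $p_1=1$. If $\delta>\delta_0$, take $\tau=\mathrm{id}$ and $p_1=0$. Parts (i)–(iii) of the lemma remain true with a larger $C$. Let $\tilde\xi$ be $\xi$ with its first $k_0$ coordinates transformed by $\tau$, and put
$$\xi'=\frac{\sigma\tilde\xi-v}{\sigma'},\qquad p_2=\min\Big(1,\ \frac{(\sigma/\sigma')^kf^{(k)}(\xi')}{f^{(k)}(\tilde\xi)}\Big).$$
With probability $p_1p_2$ we *accept* and set $X'=m'+\sigma'(w+\xi'\cdot e)$.

By Lemma A.1(i) and an affine change of variables, the conditional law of $\xi'$ given $w$, restricted to acceptance, is at most $f^{(k)}du$. So the law of $X'$ restricted to acceptance is at most $P(x',\cdot)$. On rejection, we draw $X'$ from the normalized difference of these two measures. This defines a Borel kernel $Q_k$ on $B\times B$ with marginals $P(x,\cdot)$ and $P(x',\cdot)$.

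On acceptance,
$$g(X')=g(X),\qquad X'-X=h+\sigma(\tilde\xi-\xi)\cdot e,\qquad m(X')-m(X)=A(g(X))(X'-X).\tag{12}$$
The vector $\sigma(\tilde\xi-\xi)\cdot e$ lies in $E_{k_0}$. Its norm is at most $C\delta/\zeta(X)$, with $C$ independent of $k$.

If $\sigma=\sigma'$, then $D$ is deterministic. Lemma A.1(i) gives
$$\mathbb E\,p_1(1-p_2)\le\|f^{(k)}(\cdot-v/\sigma)-f^{(k)}\|_{L^1}\le C_k\|D\|.$$
By Lemma A.1(iii) and (7), in this case,
$$\mathbb P(\text{rejection})\le\min(1,CV(x)\delta^\nu)+C_k\|D\|\le CV(x)^{1/2}\delta^{\nu/2}+C_k\|D\|.\tag{13}$$

### Geometric contraction

Define a metric by $\Delta_0(x,x')=\min(1,\|x-x'\|)$ if $g(x)=g(x')$, and $\Delta_0(x,x')=1$ otherwise. Put $\bar V(x,x')=V(x)+V(x')$.

**Proposition A.3** *There are a Borel kernel $Q$ on $B\times B$, both of whose marginals are $P$, and constants $C$ and $\rho<1$ such that $Q^n\Delta_0\le C\rho^n\bar V^{1/2}$ for all $n$.*

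*Proof.* For $k_1\ge k_0$ and $\eta\in(0,1]$, to be chosen, put
$$\|y\|_*=\operatorname{dist}(y,E_{k_1})+\eta\|y\|,\qquad\mathcal Z=\mathcal Z(k_0,k_1,\eta).$$
By (12), there is $C_1\ge1$, independent of $k$, $k_1$ and $\eta$, such that on acceptance under any $Q_k$,
$$\|X'-X\|\le\Lambda(X)\delta,\qquad\|m(X')-m(X)\|_*\le\kappa(X)\delta,\tag{14}$$
where
$$\Lambda=C_1/\zeta,\qquad\kappa=\min\big(\Lambda,\ r+\eta\Lambda+\Lambda\mathbf 1\{g\notin\mathcal Z\}\big).$$

*Step 1: a weighted drift inequality.* We choose $\omega\in(0,\nu/2]$, $c_1>0$, $\rho_1<1$, $\eta$ and $k_1$ so that $W=1+c_1V^{1/2}$ satisfies
$$P(\kappa^\omega W)\le\rho_1W.\tag{15}$$
Put $b_1=C_1^{\omega_0}b$ and $\vartheta=2\omega/\omega_0\le1/12$. Jensen's inequality and (3) give
$$P(\Lambda^{2\omega})\le(b_1V/PV)^\vartheta\le(b_1V)^\vartheta.$$
By the Cauchy–Schwarz inequality,
$$P(\Lambda^\omega)\le(b_1V)^{\vartheta/2},\qquad P(\Lambda^\omega V^{1/2})\le(b_1V)^{\vartheta/2}(\lambda V+b)^{(1-\vartheta)/2}.\tag{16}$$
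Fix $\omega$ so small that $b_1^\vartheta\lambda^{1-\vartheta}<1$. Then $P(\Lambda^\omega V^{1/2})\le\lambda_1V^{1/2}+b_2$ for some $\lambda_1<1$ and $b_2<\infty$.

Fix $r_1\in(r^\omega,1)$, then $\rho_1\in(\max(r_1,\lambda_1),1)$, then $c_1>0$ with $r_1+c_1b_2\le\rho_1$. We have
$$P(\kappa^\omega W)\le P(\kappa^\omega)+c_1b_2+c_1\lambda_1V^{1/2}.$$
Since $P(\kappa^\omega)\le(b_1V)^{\vartheta/2}$, inequality (15) holds on $\{V>R\}$ for some $R$ that does not depend on $\eta$ or $k_1$. For $V(x)\le R$,
$$P(\kappa^\omega)(x)\le r^\omega+\big(\eta^\omega+\mathbb P_x(Z_1\notin\mathcal Z)^{1/2}\big)(b_1R)^{\vartheta/2}.$$
By Lemma A.2(i), we can choose $\eta$ and then $k_1$ so that this is at most $r_1$. This proves (15).

*Step 2: close pairs.* For $M\ge1$ put
$$\Delta(x,x')=\min\big(1,\ M\|m(x')-m(x)\|_*^\omega\,W(x)\big)\quad\text{if }s(x)=s(x'),$$
and $\Delta(x,x')=1$ otherwise. If $\Delta(x,x')<1$, then under $Q_{k_1}$ we have $\delta\le\|D\|_*\le1$. By (13), the rejection probability is at most $C_2\Delta(x,x')/M$, with $C_2$ independent of $M$. Fix $M$ such that $\rho_2=\rho_1+C_2/M<1$. From (14), (15) and (16),
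$$Q_{k_1}\Delta\le\rho_2\Delta,\qquad Q_{k_1}\Delta_0\le C\Delta\qquad\text{on }\{\Delta<1\}.\tag{17}$$
Define $Q=Q_{k_1}$ on $\{\Delta<1\}$ and $Q=Q_{k_2}$ on $\{\Delta=1\}$, with $k_2$ chosen below. Then $Q\Delta\le\Delta$ and $Q\Delta_0\le C\Delta$ everywhere.

*Step 3: distant pairs.* Put $b'=2b/(1-\lambda)$ and $R_0=2b'/(1-\lambda)$. We show that, for suitable $k_2$ and $n_0$,
$$\sup_{\bar V\le R_0}Q^{n_0}\Delta<1.\tag{18}$$
Let $R_2=4(R_0+b')$. By (7), there is $R_3$ such that $\mathbb P_y(\max(\Lambda(X_1),V(X_1))>R_3)\le1/8$ whenever $V(y)\le R_2$. With $C$ the constant of Lemma A.1(iii), choose $\eta'\in(0,1/8]$ such that
$$C(3\eta')^\nu bR_2\le\tfrac18,\qquad M(3\eta'R_3)^\omega(1+c_1R_3^{1/2})\le\tfrac12.$$
Take $n$ and $k_2\ge k_0$ from Lemma A.2(ii), applied with $R_0$ and $\eta'$. Enlarge $k_2$ so that $\mathbb P(\sigma_+\operatorname{dist}(\varepsilon,E_{k_2})>\eta')\le1/8$. These choices involve only the marginal kernel $P$.

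Start in $\{\bar V\le R_0\}$. With probability at least $1/2$, the pair $(y,y')$ reached at time $n$ satisfies $\bar V(y,y')\le R_2$, and both $m(y)$ and $m(y')$ are within $\eta'$ of $E_{k_2}$. Fix such a pair. If $\Delta(y,y')<1$, then $Q\Delta(y,y')\le\rho_2$.

Otherwise $Q_{k_2}$ is used. Choose $R_4$ with $\mathbb P(\|w\|+|\xi|>R_4)\le1/8$, and let
$$\mathcal E=\{\delta\le3\eta',\ \Lambda(X)\le R_3,\ V(X)\le R_3,\ \|w\|+|\xi|\le R_4\}.$$
Since $\operatorname{dist}(w_{k_2},E_{k_2})=\operatorname{dist}(\varepsilon,E_{k_2})$, we have $\mathbb P(\mathcal E)\ge5/8$. Lemma A.1(iii) and (7) give $\mathbb E[(1-p_1)\mathbf 1\{\delta\le3\eta'\}]\le1/8$. Hence $\mathbb E[p_1\mathbf 1_{\mathcal E}]\ge1/2$.

On $\mathcal E\cap\{p_1>0\}$, the vectors $\tilde\xi$, $v$ and $\xi'$ are bounded uniformly in $(y,y')$. The density $f^{(k_2)}$ is positive and continuous, so $p_2\ge c>0$ there. Acceptance on $\mathcal E$ gives $\Delta(X,X')\le1/2$ by (14). Therefore $Q\Delta(y,y')\le1-c/4$, and (18) holds with $n_0=n+1$.

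*Step 4: conclusion.* This step is the argument of Hairer *et al.* (2011). By (17) and (18), there is $\rho_3<1$ such that $Q^{n_0}\Delta\le\rho_3\Delta$ on $\{\Delta<1\}\cup\{\bar V\le R_0\}$. Also $Q^{n_0}\bar V\le\lambda\bar V+b'$.

Choose $c_2>0$ with $\rho_3(1+c_2b')<1$, and put $\Xi=(\Delta(1+c_2\bar V))^{1/2}$. On the set above, the Cauchy–Schwarz inequality gives
$$(Q^{n_0}\Xi)^2\le\rho_3(1+c_2b')\,\Xi^2.$$
Off this set, $\Delta=1$ and $\lambda\bar V+b'\le\lambda'\bar V$, where $\lambda'=(1+\lambda)/2$. So there
$$(Q^{n_0}\Xi)^2\le\frac{1+c_2\lambda'R_0}{1+c_2R_0}\,\Xi^2.$$
Thus $Q^{n_0}\Xi\le\rho_4\Xi$ everywhere, with $\rho_4<1$. The result follows from $\Delta\le\Xi\le C\bar V^{1/2}$, $Q\Delta\le\Delta$ and $Q\Delta_0\le C\Delta$. ∎

### Proof of Theorem 2.1

As in coupling from the past (Propp and Wilson, 1996), we compare chains started further and further back. We join each chain to the next one through $Q$.

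Disintegrate $Q((x,x'),dy\,dy')=P(x,dy)\,Q'(x,x',y;dy')$. Since $B$ is Polish, there are Borel maps $S_0,S_1$ such that, for a uniform variable $U$, $S_0(U)$ has law $P(0,\cdot)$ and $S_1(x,x',y,U)$ has law $Q'(x,x',y;\cdot)$. Take independent uniform variables $U_{n,j}$. Put $U_n=(U_{n,j})_{j\ge1}$ and $\mathcal F_n=\sigma(U_i:i\le n)$, and define
$$X_n^{[0]}=0,\qquad X_n^{[1]}=S_0(U_{n,1}),\qquad X_n^{[j+1]}=S_1\big(X_{n-1}^{[j-1]},X_{n-1}^{[j]},X_n^{[j]},U_{n,j+1}\big).$$
Induction on $j\ge1$ gives three facts.

- $X_n^{[j]}$ is a fixed function of $U_n,\dots,U_{n-j+1}$.
- Given $\mathcal F_{n-1}$, it has law $P(X_{n-1}^{[j-1]},\cdot)$.
- Given $\mathcal F_{n-1}$, the pair $(X_n^{[j]},X_n^{[j+1]})$ has law $Q((X_{n-1}^{[j-1]},X_{n-1}^{[j]}),\cdot)$.

Proposition A.3 therefore gives
$$\mathbb E\,\Delta_0(X_n^{[j]},X_n^{[j+1]})=\mathbb E\,Q^j\Delta_0(0,X_{n-j}^{[1]})\le C\rho^j.$$
These distances are almost surely summable. So $X_n^{[j]}$ converges in $B$ to a limit $X_n$, and $g(X_n^{[j]})$ is eventually constant, hence eventually equal to $g(X_n)$. Summing the bounds proves (4).

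Because the indices eventually agree, $m(X_{n-1}^{[j]})\to m(X_{n-1})$ and $s(X_{n-1}^{[j]})\to s(X_{n-1})$. No continuity of the coefficients is needed for this. The variables
$$\big(X_n^{[j]}-m(X_{n-1}^{[j-1]})\big)\big/s(X_{n-1}^{[j-1]})$$
have the law of $\varepsilon$ and are independent of $\mathcal F_{n-1}$. Their almost sure limit $\varepsilon_n$ has the same two properties. Hence $(X_n)$ is a stationary solution of (2), which proves (iii). Let $\pi$ be the law of $X_n$.

For $\varphi$ as in (ii), the function $x\mapsto\varphi(g(x),x)$ is $2$-Lipschitz for $\Delta_0$. Proposition A.3 compares $P^n(x,\cdot)$ with $P^n(0,\cdot)$. The latter is the law of $X_0^{[n]}$, which (4) compares with $\pi$. This proves (ii).

In particular $P^n(x,\cdot)\to\pi$ weakly for every $x$, so $\pi$ is unique. By (7) and concavity, for every $N$,
$$\int\min(V,N)\,d\pi\le\int\min\Big(\lambda^nV+\frac b{1-\lambda},\,N\Big)d\pi.$$
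Letting $n$ and then $N$ tend to infinity gives $\int V\,d\pi\le b/(1-\lambda)$. By (11), $\mathbb P_x(Z_1\in S)=0$ whenever $|S|=0$. This proves (i).

The sequence $(g(X_j^{[j]}))_{j\ge n}$ is independent of $\mathcal F_0$. By (4), it equals $(Z_j)_{j\ge n}$ outside an event of probability at most $C\rho^n$. This gives geometric $\beta$-mixing.

Under the moment assumption of (iv), the variables $X_n$ and $X_n^{[j]}$ are bounded in $L^{q'}$, by (i) and (7). Hölder's inequality and (4) show that $\mathbb E\|X_n-X_n^{[j]}\|^q$ decays geometrically. Replacing $U_{n-j},U_{n-j-1},\dots$ by independent copies leaves $X_n^{[j]}$ unchanged, so it changes $X_n$ by a geometrically small amount in $L^q$. This proves (iv). ∎

### Proof of Corollary 2.2

(a) Give $C(T)^p$ the supremum norm. Each $g_i$ is Lipschitz and is convex or concave, so (H.3) holds. Let $\mathbf 1_j\in B$ have its $j$-th curve equal to $1$ and the other curves equal to $0$. At every point, $g_i$ has a subgradient or supergradient $\ell_i$ that is plus or minus a probability measure acting on the $i$-th curve. Thus $\|\ell_i\|=1$ and $\ell_i(\mathbf 1_j)=\pm\mathbf 1\{i=j\}$.

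Choose $k_0$ and $h_1,\dots,h_d\in E_{k_0}$ with $\|h_j-\mathbf 1_j\|\le1/(2d)$. Where $J(x)$ exists, the derivative of $g_i$ along $h_j$ equals $\ell_i(h_j)$. The matrix $(\ell_i(h_j))$ is within $1/2$, in operator norm, of a diagonal matrix of signs. So $\zeta$ is bounded below by a positive constant at these points. By the theorems of Rademacher and Fubini, $X_1$ is such a point $\mathbb P_x$-almost surely. Hence $P(\zeta^{-1})$ is bounded and Condition 1 holds.

(b) For $r<1$ close enough to $1$, the norm
$$\|x\|'=\sup_{n\ge0}\ \sup_{z_1,\dots,z_n}r^{-n}\|A(z_1)\cdots A(z_n)x\|$$
is equivalent to the original one and gives $\|A(z)\|'\le r$ (Rota and Strang, 1960). We use it from now on, so (H.2) holds.

Under the first moment assumption, $V(x)=1+\|x\|^{\min(c,1)}$ satisfies the drift inequality. Under the second, $V(x)=e^{c'\|x\|}$ with small $c'$ satisfies $PV(x)\le Ce^{c'r\|x\|}$. The drift inequality then holds, and $V/PV$ grows at least exponentially. Elementary indices are covered by (a).

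The $L^q$ norm is convex and Lipschitz. Take $k_0$ with $e_{k_0}\ne0$. The derivative of $g$ along $e_{k_0}$ at $y\ne0$ is $\psi(y)/\|y\|_{L^q}^{q-1}$, where $\psi(y)=\int|y|^{q-2}y\,e_{k_0}$. The inequality
$$(|u|^{q-2}u-|v|^{q-2}v)(u-v)\ge2^{2-q}|u-v|^q$$
shows that $t\mapsto\psi(y+te_{k_0})$ has a single zero $t_0$, and that its modulus is at least a constant times $|t-t_0|^{q-1}$.

Take $\omega_0=1/(4(q-1))$. The density $f_{k_0}$ is bounded, so $\sup_t\mathbb E|\xi_{k_0}-t|^{-1/2}<\infty$. Conditioning on the other coordinates shows that $\mathbb E_x|\psi(X_1)|^{-2\omega_0}$ is bounded in $x$. The Cauchy–Schwarz inequality then gives $P(\zeta^{-\omega_0})(x)\le C(1+\|x\|)^{1/4}$. Condition 1 follows. ∎

### Proof of Proposition 3.1

The stationary solution satisfies $X_n=t_nv+G_n$, where
$$t_n=\sum_{j\ge0}3^{-j}\mathbf 1\{Z_{n-1-j}>0\},\qquad G_n=\sum_{j\ge0}3^{-j}\varepsilon_{n-j}.$$
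Since $v$ is outside the Cameron–Martin space, there are continuous linear forms $\ell_k$ with $\ell_k(v)=1$ and $\mathbb E\,\ell_k(\varepsilon)^2\le2^{-k}$. Hence $t_n=\lim_k\ell_k(X_n)$ almost surely.

The number $t_n$ determines all the indicators in its expansion. So, up to a null set, $\{Z_0>0\}$ belongs to $\sigma(X_n)$ for every $n\ge1$. Its probability $p$ lies in $(0,1)$ because the noise has full support. Every strong mixing coefficient is therefore at least $p(1-p)$. ∎

### Proof of Theorem 3.2

The construction is inspired by the majority mechanism of Bramson and Kalikow (1993). The state stores past values of the index in infinitely many blocks, and block $k+1$ biases what is written in block $k$.

*Construction.* For $k\ge1$, let $\phi_k\ge0$ be smooth, nonzero and compactly supported in $(k,k+1)$, with $\phi_k,|\phi_k'|\le2^{-k-2}$. For frequencies $N_k\ge1$, to be chosen, put
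$$\psi_k(t)=N_k^{-1}\phi_k(t)\sin(N_kt),\qquad a_k(t)=-\phi_k(t)\cos(N_kt).$$
The function
$$\mathcal J(u)=-\frac1{2\pi}\int_0^{2\pi}\cos(t+u\sin t)\,dt=\frac1{2\pi}\int_0^{2\pi}\sin t\,\sin(u\sin t)\,dt$$
is odd, and positive on $(0,1]$. Let $\xi$ be standard normal and put $\mu_k=\mathbb E\,\phi_k(\xi)\mathcal J(\phi_k(\xi))\in(0,2^{-k})$. Averaging over the fast phase gives $\mathbb E\,a_k(\xi\pm\psi_k(\xi))\to\pm\mu_k$ as $N_k\to\infty$. So, for large $N_k$,
$$\pm\,\mathbb E\,a_k(\xi\pm\psi_k(\xi))\ge3\mu_k/4.\tag{19}$$

Put $q_1=1/4$ and $q_{k+1}=\mu_kq_k/16$, and choose integers $L_k\ge128/(\mu_k^2q_k)$. None of these numbers depends on the frequencies. Let $B$ be the $\ell^2$ space with coordinates $x_0$ and $x_{k,j}$, where $k\ge1$ and $1\le j\le L_k$. Define
$$a(z)_{k,1}=a_k(z),\qquad(Ax)_{k,j+1}=2^{-k}x_{k,j}\quad(j<L_k),$$
with all other coordinates of $a(z)$ and $Ax$ equal to zero. Then $a$ is continuous with relatively compact range, and $A$ is compact with $\|A\|\le1/2$. Put
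$$\ell_k(x)=\frac1{L_k}\sum_{j=1}^{L_k}2^{k(j-1)}x_{k,j}.$$
The noise has independent centred Gaussian coordinates, and coordinate $0$ has variance $1$. The other variances are positive, summable, and so small that $\sum_{i\ge0}\mathbb E\,\ell_k(A^i\varepsilon)^2\le1/L_k$ for every $k$.

Let $\chi:\mathbb R\to[-1,1]$ be smooth, with $\chi(t)=\operatorname{sign}t$ for $|t|\ge1$. Define
$$g(x)=x_0+\sum_{k\ge1}\chi_k(x)\psi_k(x_0),\qquad\chi_k(x)=\chi\big(4\ell_{k+1}(x)/\mu_{k+1}\big).$$
Choose $N_k$ so large that (19) holds and the derivative of the $k$-th term has norm at most $2^{-k}$. Then $g$ has a bounded, uniformly continuous derivative, and $\partial g/\partial x_0\ge1/2$. Take $e_1$ along coordinate $0$, $k_0=1$ and $V(x)=1+\|x\|$. All the listed properties hold.

As a function of $x_0$, the map $g$ is increasing and preserves each interval $(k,k+1)$. Hence
$$a_k(g(x))=a_k\big(x_0+\chi_k(x)\psi_k(x_0)\big).\tag{20}$$

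*Two stationary laws.* Start with coordinate $0$ standard normal and $x_{k,j}=2^{-k(j-1)}\mu_k$. Put $S_{k,i}=a_k(Z_i)$ for $i\ge0$, and $S_{k,i}=\mu_k$ for $i<0$. Then
$$\ell_k(X_n)=\frac1{L_k}\sum_{i=n-L_k}^{n-1}S_{k,i}+G_{k,n},\qquad\mathbb E\,G_{k,n}^2\le\frac1{L_k}.$$
Let $\mathcal B_{k,n}=\{\ell_k(X_n)<\mu_k/4\}$. We prove by induction on $n$ that $\mathbb P(\mathcal B_{k,n})\le q_k$ for all $k$. This is clear for $n=0$.

Let $\mathcal A_i$ be generated by $X_0,\dots,X_{i-1}$ and all coordinates of $X_i$ except coordinate $0$. That coordinate is standard normal and independent of $\mathcal A_i$. By (19) and (20), for $i\ge0$,
$$\mathbb E(S_{k,i}\mid\mathcal A_i)\ge3\mu_k/4-2\cdot\mathbf 1_{\mathcal B_{k+1,i}}.$$
The differences $S_{k,i}-\mathbb E(S_{k,i}\mid\mathcal A_i)$ are orthogonal and have variance at most $1$. Therefore
$$\ell_k(X_n)\ge\frac{3\mu_k}4-\frac2{L_k}\sum_{i=\max(0,n-L_k)}^{n-1}\mathbf 1_{\mathcal B_{k+1,i}}+G'_{k,n},\qquad\mathbb E\,(G'_{k,n})^2\le\frac4{L_k}.$$
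The inequalities of Markov and Chebyshev complete the induction:
$$\mathbb P(\mathcal B_{k,n})\le\frac{8q_{k+1}}{\mu_k}+\frac{64}{\mu_k^2L_k}\le q_k.$$

The chain is Feller. Its laws are tight, because $\sup_n\mathbb E\|X_n\|<\infty$, $A$ is compact and $a$ has relatively compact range. A weak limit point of their Cesàro averages is thus a stationary law $\pi_+$. The set $\{\ell_1\ge\mu_1/4\}$ is closed, so it has $\pi_+$-measure at least $3/4$.

Starting instead from $x_{k,j}=-2^{-k(j-1)}\mu_k$, the same argument gives a stationary law $\pi_-$ with $\pi_-(\ell_1\le-\mu_1/4)\ge3/4$. Hence $\pi_+\ne\pi_-$. ∎

### Asymptotic properties of the penalized estimator

*Proof of Theorem 4.1.* Put
$$\Theta(x)=K(g(x))\Phi(x)\otimes\Phi(x),\qquad\widehat\Sigma=\frac1n\sum_i\Theta(X_i),\qquad S=(\Sigma+\ell)^{-1/2},$$
and let $\Omega_n=\{\|S(\widehat\Sigma-\Sigma)S\|\le1/2\}$. This event depends only on the curves, so we may compute its probability with the version in Theorem 2.1(iii).

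We use the following inequality (Minsker, 2017, proof of Theorem 3.1, display (3.9), and Section 3.2). Let $W_i$ be independent centred self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le u$ and $\|\sum\mathbb EW_i^2\|\le v$. If $t^2\ge v+ut/3$, then
$$\mathbb P\Big(\Big\|\sum W_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}\sum\mathbb EW_i^2}{v}\exp\Big(-\frac{t^2/2}{v+ut/3}\Big).\tag{21}$$

Let $j=\lceil\log^2n\rceil$ and $\Theta_i=\Theta(X_i^{[j]})\mathbf 1\{\|X_i^{[j]}\|\le n^{c/4}\}$. We have
$$\|\Theta(x)-\Theta(x')\|\le C(1+\|x\|+\|x'\|)^2\Delta_0(x,x').$$
Together with (4) and the moment bounds, this gives $\mathbb E\|\Theta(X_i)-\Theta_i\|=O(n^{-2})$. Since $\|S\|^2\le n$, it suffices to show that $W_i=S(\Theta_i-\mathbb E\Theta_i)S$ satisfies $\|n^{-1}\sum_iW_i\|\le1/4$ with probability tending to one.

Both $\|S\Theta_iS\|$ and $\|W_i\|$ are at most $u=Cn^{1-c/2}$, and $\mathbb EW_i^2\preceq u\,S(\mathbb E\Theta_i)S$. For large $n$, the operator $S(\mathbb E\Theta_i)S$ has norm at most $2$ and trace at most $u$.

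Split $\{1,\dots,n\}$ into residue classes modulo $j$. Each class contains $N\ge n/(2j)$ independent terms. Apply (21) to each class with $v=2Nu$ and $t=N/4$. The total probability of failure is at most $Cjn\exp(-c'n^{c/2}/j)$, which tends to zero. So $\mathbb P(\Omega_n)\to1$.

Fix $\theta$ and put $b_i=\mu(X_i)-\langle\theta,\Phi(X_i)\rangle$. The normal equations give $(\widehat\Sigma+\ell)(\widehat\theta-\theta)=T_1+T_2$, where
$$T_1=\frac1n\sum_iK(Z_i)\epsilon_i\Phi(X_i),\qquad T_2=\frac1n\sum_iK(Z_i)b_i\Phi(X_i)-\ell\theta.$$
Orthogonality of martingale differences gives $\mathbb E\|ST_1\|^2\le\sigma_Y^2\operatorname{tr}(\Sigma(\Sigma+\ell)^{-1})/n$. The Cauchy–Schwarz inequality gives
$$\|(\widehat\Sigma+\ell)^{-1/2}T_2\|^2\le T_3:=\frac1n\sum_iK(Z_i)b_i^2+\ell\|\theta\|^2,\qquad\mathbb ET_3=\mathcal R_\ell(\theta).$$
On $\Omega_n$ we have $\Sigma+\ell\preceq2(\widehat\Sigma+\ell)$, and therefore
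$$\|(\Sigma+\ell)^{1/2}(\widehat\theta-\theta)\|^2\le8\|ST_1\|^2+4T_3.$$
The theorem follows from $\mathcal R_\ell(\widehat\theta)\le2\mathcal R_\ell(\theta)+2\|(\Sigma+\ell)^{1/2}(\widehat\theta-\theta)\|^2$. ∎

*Proof of Corollary 4.2.* Let $f_Z$ be the density of $Z_1$. Put $\Sigma_z=\mathbb E(\Phi(X_1)\otimes\Phi(X_1)\mid Z_1=z)$ and $\theta_z=(a_0(z),\alpha_z)$. By Lebesgue's differentiation theorem for Bochner integrals, for almost every $z$ under the law of $Z_1$, we have $f_Z(z)>0$ and
$$h^{-d}\Sigma\to v_df_Z(z)\Sigma_z\quad\text{in trace norm},$$
where $v_d$ is the volume of the unit ball.

For such $z$, both $\mathcal R_\ell(\theta_z)$ and $\operatorname{tr}\Sigma/(n\ell)$ are $O(h^{2\beta+d})$. Theorem 4.1 gives
$$\|\widehat\theta-\theta_z\|=O_P(1),\qquad\langle h^{-d}\Sigma(\widehat\theta-\theta_z),\widehat\theta-\theta_z\rangle=O_P(h^{2\beta}).$$
Hence $\langle\Sigma_z(\widehat\theta-\theta_z),\widehat\theta-\theta_z\rangle\to0$ in probability. This conditional second moment bounds the conditional variance $\|\widehat\alpha_z-\alpha_z\|_z^2$. ∎
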